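\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bq}{\bm{q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\asto}{\stackrel{\text{a.s.}}{\longrightarrow}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Social Learning under Belief-Dependent Collaborations: The Critical R\'enyi Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that keep weight $\alpha$ on their own log-belief and give the rest to one random neighbor are known to learn the truth when the neighbor is drawn independently of the past. We determine how far this independence can be relaxed, on the scale of R\'enyi divergences between the actual and nominal selection laws. For agents with a common informative observation model (equivalent likelihoods, finite KL divergence), a small divergence of order $1/\alpha$ guarantees learning on all strongly connected networks at once, and no smaller order does. The lower bound comes from a lazy complete graph in which an arbitrarily small fraction of the draws follows a Zipf law of exponent $\gamma\in(0,1)$ over the ranking of the beliefs. If $\gamma>\alpha$, all agents in a large enough network converge to the wrong hypothesis. With $m$ draws per step the critical order is $m/(m-1+\alpha)$, and we find exactly how many draws this example needs for each $\gamma$.
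\end{abstract}

\section{Introduction}

In non-Bayesian social learning, networked agents search for the true hypothesis by alternating a Bayesian update on private data with a geometric average of their neighbors' beliefs \cite{nedic,lalitha}. \.Inan, Kayaalp, Telatar and Sayed \cite{inan} showed that one neighbor per step is enough. If each agent keeps a confidence weight $\alpha$ and gives the remaining weight to a single random neighbor, the log-belief ratios grow as fast as under full communication. Their analysis requires the draws to be independent of the past. In practice, a draw is often mediated by a platform that sees the beliefs and displays some of them more often than others. We ask how much dependence of this kind the scheme can bear, if the tolerance is not allowed to deteriorate as the network grows.

The closest work is \cite{inan}, whose moment generating function for $\alpha=0$ reappears in our upper bound. The later large deviations analysis of \cite{bajovic} also takes the network to be independent of the data. Belief-dependent weights are covered by \cite{molavi} and its extension \cite{oukaci}, which prove learning under a curvature bound on a deterministic rule that aggregates \emph{all} neighbors. The failure we find is caused by sampling, and it disappears when the same weights are used for a full average. It also differs from the attacks in \cite{ntemos}, since every agent here uses the correct likelihoods and reports its belief truthfully.

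Two of our tools are borrowed. Bounding exponential moments under a change of measure by a R\'enyi divergence is a known device \cite{atar,esposito}. Our example is a particle system with selection, related to those of \cite{brunet,berard}, and we obtain the existence of its speed by the argument of \cite{berard}.

Let each agent make $m$ draws per step, so that $m=1$ is the scheme of \cite{inan}. For data that is i.i.d.\ in time, with equivalent likelihoods and finite KL divergences, we prove the following.
\begin{itemize}
\item[(i)] On every strongly connected network with an informative agent, learning survives a selection bias that is small in R\'enyi divergence of order $\beta^\star=m/(m-1+\alpha)$. If the agents share an observation model, the tolerance does not depend on the network.
\item[(ii)] For every informative binary observation model, this network-independent guarantee is false at every order below $\beta^\star$. An arbitrarily small bias can drive the growth rate arbitrarily close to the essential infimum of one log-likelihood ratio, which is negative.
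\item[(iii)] On lazy complete graphs with independent, identical agents, a weak Zipf bias of exponent $\gamma\in(0,1)$ is harmless uniformly in the network size if and only if $m(1-\gamma)\geq1-\alpha$, with strict inequality required when $\alpha=0$. Under full communication it is harmless for all such $\gamma$.
\end{itemize}

\section{Notation}

Boldface letters are random, and logarithms are natural unless a base is shown. For probability vectors $q,a$ and $1<\beta<\infty$, the R\'enyi divergence is
\begin{equation}
D_\beta(q\|a)\triangleq\frac1{\beta-1}\log\sum_\ell a_\ell\Big(\frac{q_\ell}{a_\ell}\Big)^{\beta}.
\end{equation}
It is infinite unless $q\ll a$. Further, $D_1$ is the KL divergence and $D_\infty\triangleq\log\max_\ell q_\ell/a_\ell$. The divergence is nondecreasing in $\beta$ \cite{erven}.

For $y\in\mathbb R^K$, we write $y_{(1)}\geq\dots\geq y_{(K)}$ for the sorted entries and
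\begin{equation}
T_r(y)\triangleq\frac1r\sum_{j\leq r}y_{(j)}
\end{equation}
for the average of the top $r$. Thus $T_r$ is nonincreasing in $r$, and $T_K$ is the mean.

\section{Problem Formulation}

There are $K$ agents and a finite set of hypotheses, of which $\theta^\circ$ is true. At time $i$, agent $k$ sees $\bm\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$. Fix $\theta\neq\theta^\circ$ and let
\begin{equation}
\bx_{k,i}\triangleq\log\frac{L_k(\bm\xi_{k,i}|\theta^\circ)}{L_k(\bm\xi_{k,i}|\theta)},\qquad d_k\triangleq\E[\bx_{k,i}].
\end{equation}
The nominal probability that $k$ draws $\ell$ is $a_{\ell k}$.

\begin{assumption}\label{as:main}
The matrix $A=[a_{\ell k}]$ is left-stochastic and irreducible. The data is i.i.d.\ in time, and the data at time $i$ is independent of everything that happened earlier. The likelihoods of each agent are mutually absolutely continuous, and $d_k<\infty$. Initial beliefs are deterministic and positive.
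\end{assumption}

It follows that $\E[e^{-\bx_{k,i}}]=1$ and $\E|\bx_{k,i}|<\infty$. The data may be dependent across agents.

\subsection{The Algorithm}

Fix $\alpha\in[0,1)$ and an integer $m\geq1$, and put
\begin{equation}
\bar\alpha\triangleq1-\alpha,\qquad w\triangleq\frac{\bar\alpha}m,\qquad\beta^\star\triangleq\frac1{1-w}\in(1,\infty].
\end{equation}
Let $\cH_i$ be generated by the data up to time $i$ and the draws before time $i$. A \emph{selection rule} assigns to each agent an $\cH_i$-measurable probability vector $\bq_{k,i}=(\bq_{\ell k,i})_\ell$. Given $\cH_i$, agent $k$ draws $\bm\ell_1,\dots,\bm\ell_m$ independently from $\bq_{k,i}$. Draws of different agents may be dependent. The beliefs evolve as
\begin{align}
\bm\psi_{k,i}(\cdot)&\propto L_k(\bm\xi_{k,i}|\cdot)\,\bm\mu_{k,i-1}(\cdot),&&\text{(Adapt)}\\
\bm\mu_{k,i}(\cdot)&\propto\bm\psi_{k,i}(\cdot)^\alpha\prod_{j=1}^m\bm\psi_{\bm\ell_j,i}(\cdot)^w.&&\text{(Combine)}
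\end{align}
The algorithm of \cite{inan} has $m=1$ and $\bq_{\ell k,i}=a_{\ell k}$.

We call a rule \emph{$(\beta,\rho)$-biased} if $D_\beta(\bq_{k,i}\|a_{\cdot k})\leq\rho$ a.s.\ for all $k,i$. Now fix a binary observation model with $0<d<\infty$. An order $\beta\in[1,\infty]$ is \emph{safe} for this model if there is a $\rho>0$ with the following property: on every network of any size that satisfies Assumption~\ref{as:main} and whose agents all have this model, every $(\beta,\rho)$-biased rule gives $\bm\mu_{k,i}(\theta^\circ)\asto1$ for all $k$. Our goal is to identify the safe orders.

\section{Analysis of the Algorithm}\label{sec:analysis}

Define
\begin{equation}
\bl_{k,i}\triangleq\log\frac{\bm\mu_{k,i}(\theta^\circ)}{\bm\mu_{k,i}(\theta)},\qquad\by_{k,i}\triangleq\log\frac{\bm\psi_{k,i}(\theta)}{\bm\psi_{k,i}(\theta^\circ)}.
\end{equation}
Note that $\by_{k,i}$ measures support for the \emph{wrong} hypothesis. The algorithm reads
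\begin{equation}\label{eq:rec}
\begin{split}
\by_{k,i}&=-\bl_{k,i-1}-\bx_{k,i},\\
-\bl_{k,i}&=\alpha\by_{k,i}+w\sum_{j=1}^m\by_{\bm\ell_j,i}.
\end{split}
\end{equation}
The draws depend on the data, so the time reversal used in \cite{inan} is not available. We work forward in time, one step at a time. Write $[\tilde a_{\ell k}]\triangleq\alpha I+\bar\alpha A$.

\begin{lemma}\label{lem:holder}
If $D_{\beta^\star}(q\|a_{\cdot k})\leq\rho$, then for every positive vector $u$,
\begin{equation}\label{eq:holder}
u_k^\alpha\Big(\sum_\ell q_\ell u_\ell^w\Big)^m\leq e^{\bar\alpha\rho}\sum_\ell\tilde a_{\ell k}u_\ell.
\end{equation}
\end{lemma}
\begin{proof}
Apply H\"older's inequality under $a_{\cdot k}$ with exponents $\beta^\star$ and $1/w$. The $L^{\beta^\star}$ norm of $q/a_{\cdot k}$ equals $e^{wD_{\beta^\star}}$, also when $w=1$. Hence
\[
\sum_\ell q_\ell u_\ell^w\leq e^{w\rho}\Big(\sum_\ell a_{\ell k}u_\ell\Big)^w.
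\]
Raise this to the power $m$, multiply by $u_k^\alpha$, and use the weighted inequality of arithmetic and geometric means.
\end{proof}

Consider a $(\beta^\star,\rho)$-biased rule and $s\in(0,1]$. With $u_\ell=e^{s\by_{\ell,i}}$, the left side of \eqref{eq:holder} is $\E[e^{-s\bl_{k,i}}|\cH_i]$. Since $\bx_{\ell,i}$ is independent of $\bl_{\ell,i-1}$,
\begin{equation}
\E[e^{-s\bl_{k,i}}]\leq e^{\bar\alpha\rho}\sum_\ell\tilde a_{\ell k}\E[e^{-s\bx_{\ell,i}}]\,\E[e^{-s\bl_{\ell,i-1}}].
\end{equation}
Let $e^{\varphi(s)}$ be the Perron eigenvalue of $\big[\tilde a_{\ell k}\E[e^{-s\bx_{\ell,1}}]\big]$. Bound the initial vector by a multiple of the positive left eigenvector and iterate. Markov's inequality then gives a constant $c$ such that, for all real $z$ and all $i$,
\begin{equation}
\bbP(\bl_{k,i}\leq zi)\leq c\exp\{i(sz+\varphi(s)+\bar\alpha\rho)\}.
\end{equation}
The Borel--Cantelli lemma and the choice $z=0$ give, respectively, the two parts of our first theorem.

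\begin{theorem}[Rate under Biased Selection]\label{thm:rate}
Under Assumption~\ref{as:main}, every $(\beta^\star,\rho)$-biased rule satisfies, for all $k$,
\begin{equation}\label{eq:rate}
\liminf_{i\to\infty}\frac{\bl_{k,i}}i\geq\sup_{0<s\leq1}\frac{-\varphi(s)-\bar\alpha\rho}s\quad\text{a.s.}
\end{equation}
Moreover, with $C\triangleq\sup_{0<s\leq1}\{-\varphi(s)\}$,
\begin{equation}
\limsup_{i\to\infty}\frac1i\log\bbP(\bl_{k,i}\leq0)\leq-(C-\bar\alpha\rho).
\end{equation}
\end{theorem}

If some $d_\ell>0$, then $C>0$. Indeed, all the numbers $\E[e^{-\bx_{\ell,1}/2}]$ are at most one, one of them is smaller, and the matrix is irreducible. Also, first-order perturbation of the Perron eigenvalue gives $-\varphi(s)/s\to\sum_k\pi_kd_k$ as $s\downarrow0$, where $\pi$ is the Perron vector of $A$. So as $\rho\downarrow0$, the bound \eqref{eq:rate} approaches the rate found in \cite{inan}.

\begin{corollary}[Truth Learning]\label{cor:truth}
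In the setting of Theorem~\ref{thm:rate}, if $\bar\alpha\rho<C$ for every $\theta\neq\theta^\circ$, then $\bm\mu_{k,i}(\theta^\circ)\asto1$. If the agents share an observation model, then $\varphi(s)=\log\E[e^{-s\bx_{1,1}}]$ and $C$ is the Chernoff information of that model, whatever the network.
\end{corollary}

The same argument covers full communication with belief-dependent weights, that is,
\begin{equation}\label{eq:full}
-\bl_{k,i}=\alpha\by_{k,i}+\bar\alpha\sum_\ell\bq_{\ell k,i}\by_{\ell,i}.
\end{equation}
Jensen's inequality gives $\prod_\ell u_\ell^{q_\ell}\leq e^{D_1(q\|a_{\cdot k})}\sum_\ell a_{\ell k}u_\ell$, which replaces H\"older's inequality in Lemma~\ref{lem:holder}. Hence Theorem~\ref{thm:rate} and Corollary~\ref{cor:truth} hold for \eqref{eq:full} under every $(1,\rho)$-biased rule. We show next that sampling really does require the higher order.

\section{A Special Case: Ranked Selection}\label{sec:zipf}

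In this section there are two hypotheses, and the data is also i.i.d.\ across agents. We write $\bx$ for a generic log-likelihood ratio and assume $0<d=\E[\bx]<\infty$. Since $\E[e^{-\bx}]=1$,
\begin{equation}
x_{\min}\triangleq\essinf\bx\in[-\infty,0).
\end{equation}
The network is the lazy complete graph, $A=\frac12I+\frac1{2K}\mathbf 1\mathbf 1^T$.

Fix $\gamma,\delta\in(0,1)$, and for $r=1,\dots,K$ let
\begin{equation}
\zeta_r\triangleq\Big(\frac rK\Big)^{1-\gamma}\!-\Big(\frac{r-1}K\Big)^{1-\gamma},\quad g_r\triangleq\frac{1-\delta}K+\delta\zeta_r.
\end{equation}
The probability vector $\zeta$ decays like $r^{-\gamma}$. The \emph{Zipf rule} ranks the agents by decreasing $\by_{k,i}$, with ties broken by index. Each draw starts with a fair coin. On heads it is a \emph{self draw}, which returns the drawing agent. On tails it is a \emph{ranked draw}, which returns the agent of rank $r$ with probability $g_r$. All coins and ranks are independent. Setting $\delta=0$ would give the nominal rule.

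\begin{lemma}\label{lem:bias}
For $1<\beta<1/\gamma$ and every $K$,
\begin{equation}\label{eq:zeta}
\frac1K\sum_r(K\zeta_r)^\beta\leq\frac1{1-\beta\gamma},
\end{equation}
and the Zipf rule is $(\beta,\rho)$-biased with
\begin{equation}
\rho=\frac\delta{(\beta-1)(1-\beta\gamma)}.
\end{equation}
\end{lemma}
\begin{proof}
The number $K\zeta_r$ is the average of $(1-\gamma)p^{-\gamma}$ over $p\in[\frac{r-1}K,\frac rK]$, so \eqref{eq:zeta} follows from Jensen's inequality. By convexity, $\frac1K\sum_r(Kg_r)^\beta\leq1+\delta/(1-\beta\gamma)$. The function $q^\beta a^{1-\beta}$ is jointly convex, so mixing both laws with the same point mass preserves this bound. Now take logarithms.
\end{proof}

\begin{lemma}\label{lem:speed}
There is a finite constant $v_K$ such that $\bl_{k,i}/i\asto v_K$ for all $k$. Moreover, $\E[T_r(\by_i)]/i\to-v_K$ for all $r$, and the spread $\bm S_i\triangleq\max_k\by_{k,i}-\min_k\by_{k,i}$ satisfies $\sup_i\E[\bm S_i]<\infty$.
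\end{lemma}
\begin{proof}
The combination step never increases the spread. It multiplies the spread by $\alpha$ when all draws are ranked draws of rank one. Therefore
\[
\E[\bm S_{i+1}]\leq\big(1-\bar\alpha(g_1/2)^{Km}\big)\E[\bm S_i]+2K\E|\bx|,
\]
and $\E[\bm S_i]$ is bounded.

We now follow \cite[Proposition 2]{berard}. We have $\by_{i+1}=\bm F_i(\by_i)$, where $\bm F_i$ is determined by the coins and ranks at time $i$ and by $\bx_{i+1}$. These maps are i.i.d., preserve the coordinatewise order, and commute with adding a constant to all coordinates. So the largest entry of $\bm F_{i-1}\circ\dots\circ\bm F_n(0)$ is subadditive in $(n,i)$ and the smallest is superadditive. Both are bounded in absolute value by $\sum_{n<j\leq i}\|\bx_j\|_\infty$.

By Kingman's theorem \cite{kingman}, each of them divided by $i$ converges a.s.\ and in $L^1$ to a finite constant. Starting from $\by_1$ instead of $0$ changes every entry by at most $\|\by_1\|_\infty$. The two constants agree because $\E[\bm S_i]$ is bounded, and we call their value $-v_K$. Finally, $-\bl_{k,i}$ and $T_r(\by_i)$ lie between the extreme entries of $\by_i$.
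\end{proof}

We want to decide whether $v_K$ stays near $d$ as $K$ grows. The mechanism that can prevent this has two stages. First, the agents that draw themselves and receive misleading data for $n$ steps form a fraction $e^{-O(n)}$ of the network, and they lead the others by an amount of order $n$. Second, one round of ranked draws turns a fraction $p$ with lead $H$ into a fraction of order $p^{1-\gamma}$ with lead $wH$. If $w>1-\gamma$, the lead shrinks more slowly than $\log(1/p)$, and a constant fraction ends up far ahead. We make this precise through inequalities between long-run averages.

It helps to generate a ranked draw in two steps. The sequence $g_r$ is nonincreasing. With $g_{K+1}=0$, pick a list length $\bm J$ with $\bbP(\bm J=j)=j(g_j-g_{j+1})$, and then a uniform rank in $\{1,\dots,\bm J\}$. This rank has law $g$. For $r<K$, concavity gives $K\zeta_{r+1}\leq(1-\gamma)(r/K)^{-\gamma}$. Hence, for all $r\leq K$,
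\[
\bbP(\bm J\leq r)=\sum_{j\leq r}g_j-rg_{r+1}\geq\delta\gamma(r/K)^{1-\gamma}.
\]
We generate $\bm J$ from a uniform $\bm U\in(0,1)$ by the quantile transform. Then, for $p\in(0,1]$,
\begin{equation}\label{eq:list}
\bm U\leq\delta\gamma p^{1-\gamma}\quad\Longrightarrow\quad\bm J\leq\lceil pK\rceil.
\end{equation}

Fix $K$. By Lemma~\ref{lem:speed}, there is a subsequence of $n$ along which all the limits
\begin{equation}
h_r\triangleq\lim_n\frac1n\sum_{i=1}^n\E[T_r(\by_i)-T_K(\by_i)]
\end{equation}
exist. They satisfy $h_1\geq\dots\geq h_K=0$. Let $H(p)\triangleq h_{\lceil pK\rceil}$, the long-run lead of the top fraction $p$. By \eqref{eq:rec}, the increment of $T_K(\by_i)$ has conditional mean
\[
-d+\frac{\bar\alpha}2\sum_j\bbP(\bm J=j)\big(T_j(\by_i)-T_K(\by_i)\big).
\]
Averaging over time and using \eqref{eq:list}, we get for every $p\in(0,1]$
\begin{equation}\label{eq:mean}
d-v_K=\frac{\bar\alpha}2\sum_j\bbP(\bm J=j)h_j\geq\frac{\bar\alpha\delta\gamma}2\,p\,H(p)\geq0.
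\end{equation}

This bounds the leads from above. To bound them from below, fix $b$ with $\eta\triangleq\bbP(\bx\leq b)>0$. Let $\cE$ be an event that concerns only the coins and the variables $\bm U$ of the $m$ draws of one agent, and let $r_0\leq K$. Pick $k$ uniformly among the top $r_0$ agents and condition its draws on $\cE$. The expectation of $\alpha y_k+w\sum_jy_{\bm\ell_j}$ then has the form
\begin{equation}
W(y)=\sum_r\omega_rT_r(y)
\end{equation}
for a probability vector $\omega$. Here the agent's own term and its self draws contribute $T_{r_0}$, while a ranked draw with list length $j$ contributes $T_j$.

\begin{lemma}\label{lem:transfer}
Let $K\geq4$, $p\geq K^{-1/2}$ and $\eta r_0\bbP(\cE)\geq4pK$. Then
\begin{equation}
H(p)\geq\sum_r\omega_rh_r+v_K-b-\epsilon_K,
\end{equation}
where $\epsilon_K\triangleq e^{-\sqrt K/4}\big(Kh_1+K\E|\bx|+|b|\big)$.
\end{lemma}
\begin{proof}
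Condition on $\cH_i$ and let $r=\lceil pK\rceil$. Call agent $k$ \emph{successful} if it is among the top $r_0$, its draws at time $i$ satisfy $\cE$, and $\bx_{k,i+1}\leq b$. The top $r_0$ agents succeed independently, each with probability $\eta\bbP(\cE)$. Let $\bm N$ count the successes and let $\cB=\{\bm N<r\}$.

If any one agent $k$ is left out, the count is binomial with mean $\mu\geq4pK-1\geq2r\geq2\sqrt K$. By the Chernoff bound, this reduced count is below $r$ with probability at most $e^{-\mu/8}\leq f\triangleq e^{-\sqrt K/4}$. That event contains $\cB$ and is independent of $\bx_{k,i+1}$. Therefore $\bbP(\cB|\cH_i)\leq f$, and summing over $k$ gives
\[
\E\big[\|\bx_{i+1}\|_\infty\mathbf 1_{\cB}\,\big|\,\cH_i\big]\leq fK\E|\bx|.
\]

Outside $\cB$, the quantity $T_r(\by_{i+1})$ is at least the average of $\by_{k,i+1}$ over the successful agents. Given $\bm N$, these agents form a uniform subset of the top $r_0$, and their draws have the law conditioned on $\cE$. So this average has conditional mean at least $W(\by_i)-b$. On $\cB$ we use
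\[
T_r(\by_{i+1})\geq W(\by_i)-\bm S_i-\|\bx_{i+1}\|_\infty.
\]
Together, these bounds give
\[
\E[T_r(\by_{i+1})]\geq\E[W(\by_i)]-b-f\big(\E[\bm S_i]+K\E|\bx|+|b|\big).
\]
Subtract $\E[T_K(\by_i)]$ from both sides and average over $i$ along the subsequence. The left side tends to $h_r-v_K$. Since $\bm S_i\leq K(T_1(\by_i)-T_K(\by_i))$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:collapse}
Let $\bbP(\bx\leq b)>0$. As $K\to\infty$ with everything else fixed,
\begin{equation}
v_K\leq b+O\big((\log K)^{-\nu}\big)
\end{equation}
holds in each of the following cases:
\begin{itemize}
\item[(a)] $w>1-\gamma$, with $\nu=1-\frac{\log w}{\log(1-\gamma)}\in(0,1]$;
\item[(b)] $w=1-\gamma$ and $\alpha=0$, with $\nu=1$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\Delta=v_K-b$. We may assume $\Delta>0$. Then \eqref{eq:mean} gives
\begin{equation}\label{eq:cap}
H(p)\leq\frac Mp,\qquad M\triangleq\frac{2(d-b)}{\bar\alpha\delta\gamma}.
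\end{equation}
In particular $h_1\leq MK$, so $\epsilon_K=O(K^2e^{-\sqrt K/4})$. We may therefore also assume $\Delta\geq2\epsilon_K$. The conclusion of Lemma~\ref{lem:transfer} becomes $H(p)\geq\sum_r\omega_rh_r+\Delta/2$.

\emph{Case (a).} Let $\kappa=2^{-m-2}\eta\delta\gamma$. First take $r_0=\lceil pK\rceil$, and let $\cE$ be the event that all draws are self draws. Then $W=T_{r_0}$, and Lemma~\ref{lem:transfer} applied at $\kappa p$ gives
\begin{equation}\label{eq:isolate}
H(\kappa p)\geq H(p)+\Delta/2.
\end{equation}
Next take $r_0=K$. Let $\cE$ be the event that the first draw is ranked with $\bm U\leq\delta\gamma p^{1-\gamma}$ and the others are self draws. By \eqref{eq:list}, $W\geq(1-w)T_K+wT_{\lceil pK\rceil}$, so
\begin{equation}\label{eq:amplify}
H(\kappa p^{1-\gamma})\geq wH(p).
\end{equation}
Each inequality is valid when $p\leq1$ and the argument on its left side is at least $K^{-1/2}$.

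Let $n=\lfloor\log K/(2\log(1/\kappa))\rfloor$, and take $K$ large enough that $n\geq1/\gamma$. Starting from $p=1$, \eqref{eq:isolate} gives $H(\kappa^n)\geq n\Delta/2$. Now set $e_0=n$ and $e_{j+1}=1+(1-\gamma)e_j$, so that
\[
e_j=1/\gamma+(1-\gamma)^j(n-1/\gamma)\leq n.
\]
Then \eqref{eq:amplify} applies at every step, and $H(\kappa^{e_j})\geq w^jn\Delta/2$. For $j=\lceil\log n/|\log(1-\gamma)|\rceil$ we have $e_j\leq1+1/\gamma$ and $w^j\geq wn^{\nu-1}$. Comparison with \eqref{eq:cap} yields
\begin{equation}
\Delta\leq\frac{2M}{w\,\kappa^{1+1/\gamma}}\,n^{-\nu}.
\end{equation}

\emph{Case (b).} Here $1-\gamma=1/m$, so $m\geq2$. Say that a draw has \emph{depth} $L\in\{0,1,\dots\}$ if it is ranked and $\delta\gamma2^{-L-1}<\bm U\leq\delta\gamma2^{-L}$. This has probability $\delta\gamma2^{-L-2}$ and implies $\bm J\leq\lceil2^{-mL}K\rceil$.

Fix an integer $n$, independent of $K$, such that $\eta(2n+1)(\delta\gamma/8)^m\geq4$. Let $L_1=\lfloor(\log_2K)/(2m)\rfloor$. For $n\leq L\leq L_1$, let $\cE$ be the event that the $m$ depths are
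\[
(L+1+j,\ L+1-j,\ L+1,\ \dots,\ L+1)
\]
for some $|j|\leq n$. These $2n+1$ possibilities are disjoint and equally likely, and $\eta\bbP(\cE)\geq4\cdot2^{-mL}$. Write $\hat H(L)=H(2^{-mL})$. Lemma~\ref{lem:transfer} with $r_0=K$ gives
\begin{equation}\label{eq:walk}
\hat H(L)\geq\E[\hat H(L+1+\bm Y)]+\Delta/2,
\end{equation}
where $\bm Y$ is uniform on $\{-n,\dots,n\}$ with probability $2/m$ and is zero otherwise.

Start a random walk with steps $1+\bm Y$ at $n$, and let $\bm\tau$ be its exit time from $[n,L_1]$. Iterating \eqref{eq:walk} and using $\hat H\geq0$ gives $\hat H(n)\geq\E[\bm\tau]\Delta/2$. The walk has positive drift, so it never goes below $n$ with a probability $c_0>0$ that does not depend on $K$. Its steps are at most $n+1$, so $\E[\bm\tau]\geq c_0(L_1-n)/(n+1)$. Since $\hat H(n)\leq M2^{mn}$ by \eqref{eq:cap}, we get $\Delta=O(1/\log K)$.
\end{proof}

We turn to the remaining parameters. When $w=1-\gamma$, the divergence of order $\beta^\star$ is unbounded in $K$, so Theorem~\ref{thm:rate} gives no uniform bound. In that case we track infinitely many exponential moments at once.

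\begin{lemma}\label{lem:stable}
Suppose that $w<1-\gamma$, or that $w=1-\gamma$ and $\alpha>0$. Then $\sup_K|v_K-d|\to0$ as $\delta\to0$.
\end{lemma}
\begin{proof}
We have $v_K\leq d$ by \eqref{eq:mean}, and $-\varphi(s)/s\to d$ as $s\downarrow0$. So it suffices to prove, for each fixed $s\in(0,1]$, that $v_K\geq-\varphi(s)/s-o(1)$ as $\delta\to0$, uniformly in $K$. If $w<1-\gamma$, then $\beta^\star<1/\gamma$, and this follows from Lemma~\ref{lem:bias} and Theorem~\ref{thm:rate}.

Let $w=1-\gamma$ and $\alpha>0$. For $t>0$ and $j\geq0$, define
\begin{gather*}
\Phi_t(y)\triangleq\frac1t\log\Big(\frac1K\sum_ke^{ty_k}\Big),\\
s_j\triangleq s(1-\bar\alpha2^{-j}),\qquad N_j(y)\triangleq e^{s_0\Phi_{s_j}(y)/m}.
\end{gather*}
The function $\Phi_t$ is nondecreasing in $t$, and $s_0=\alpha s$. Fix $j$, write $t=s_j$ and $t'=s_{j+1}$, and define $\beta$ by $1/\beta=1-wt/t'$. Then
\[
1-\beta\gamma\geq w(1-t/t')\geq w\bar\alpha2^{-j-1}.
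\]
H\"older's inequality and \eqref{eq:zeta} give
\[
\frac12\sum_r\zeta_re^{wty_{(r)}}\leq c_je^{wt\Phi_{t'}(y)},\qquad c_j\triangleq\frac{2^j}{w\bar\alpha}.
\]
Condition on $\by_i=y$ and write $\by'=\by_{i+1}$. Functions without an argument are evaluated at $y$. By \eqref{eq:rec},
\[
\E[e^{t\by'_k}]\leq e^{\varphi(t)+\alpha ty_k}\Big(\sum_\ell a_{\ell k}e^{wty_\ell}+\delta c_je^{wt\Phi_{t'}}\Big)^m.
\]
Average over $k$ and apply Minkowski's inequality in $L^m$ with weights $e^{\alpha ty_k}/K$. The first summand is controlled by Lemma~\ref{lem:holder} with $\rho=0$, since $A$ is doubly stochastic. We obtain
\begin{multline*}
\big(\E[e^{t\Phi_t(\by')}]\big)^{1/m}\\
\leq e^{\varphi(t)/m}\big(e^{t\Phi_t/m}+\delta c_je^{t(\alpha\Phi_{\alpha t}+\bar\alpha\Phi_{t'})/m}\big).
\end{multline*}
Raise this to the power $s_0/t\in[\alpha,1]$. Use Jensen's inequality on the left and subadditivity of the power on the right. Since $\alpha t\leq s_0$ and $\varphi(t)/t\leq\varphi(s)/s$,
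\begin{align*}
\E[N_j(\by')]&\leq e^{\alpha\varphi(s)/m}\big(N_j+\delta^\alpha c_jN_0^\alpha N_{j+1}^{\bar\alpha}\big)\\
&\leq e^{\alpha\varphi(s)/m}\big(N_j+\delta^\alpha(c_j^{1/\alpha}N_0+N_{j+1})\big).
\end{align*}
Let $V\triangleq\sum_{j\geq0}4^{-j/\alpha}N_j$. Summing over $j$ gives
\[
\E[V(\by')]\leq e^{\alpha\varphi(s)/m}(1+B\delta^\alpha)V(y),
\]
where $B=2(w\bar\alpha)^{-1/\alpha}+4^{1/\alpha}$. We also have
\[
e^{s_0T_K(y)/m}\leq V(y)\leq2e^{s_0y_{(1)}/m},
\]
and the upper bound shows that $\E[V(\by_1)]<\infty$. Iterating in time, and using the lower bound with Jensen's inequality and Lemma~\ref{lem:speed}, we conclude that
\[
v_K\geq-\frac{\varphi(s)}s-\frac{mB\delta^\alpha}{\alpha s}.\qedhere
\]
\end{proof}

By \eqref{eq:rec}, we always have $v_K\geq x_{\min}$. Letting $b\downarrow x_{\min}$ in Lemma~\ref{lem:collapse} and combining it with Lemma~\ref{lem:stable} settles all values of the parameters.

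\begin{theorem}[Number of Draws Needed]\label{thm:zipf}
Consider the Zipf rule on the lazy complete graph, under Assumption~\ref{as:main}, with two hypotheses, data i.i.d.\ across agents, and $d>0$. Suppose that
\begin{equation}\label{eq:cond}
m(1-\gamma)\geq1-\alpha,\quad\text{strictly if }\alpha=0.
\end{equation}
Then $\lim_{\delta\to0}\sup_K|v_K-d|=0$. If \eqref{eq:cond} fails, then for every $\delta\in(0,1)$,
\begin{equation}
\lim_{K\to\infty}v_K=x_{\min}<0.
\end{equation}
In that case, for all large $K$, every agent satisfies $\bm\mu_{k,i}(\theta^\circ)\asto0$.
\end{theorem}

\begin{corollary}[Critical R\'enyi Order]\label{cor:order}
For every binary observation model with equivalent likelihoods and $0<d<\infty$, an order $\beta$ is safe if and only if
\begin{equation}
\beta\geq\frac m{m-1+\alpha}.
\end{equation}
For one neighbor per step the condition is $\beta\geq1/\alpha$. For replacement ($m=1$, $\alpha=0$), only $\beta=\infty$ is safe.
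\end{corollary}
\begin{proof}
Orders $\beta\geq\beta^\star$ are safe by Corollary~\ref{cor:truth}. If $\beta<\beta^\star$, choose $\beta'\in(\beta,\beta^\star)$ and $\gamma\in(1-w,1/\beta')$. Given $\rho>0$, Lemma~\ref{lem:bias} provides a $\delta$ for which the Zipf rule is $(\beta',\rho)$-biased, hence $(\beta,\rho)$-biased, for all $K$. Condition \eqref{eq:cond} fails, so large networks learn the wrong hypothesis.
\end{proof}

The Zipf rule promotes one fixed hypothesis. Failure remains possible if the platform is neutral and ranks the agents by their confidence $|\by_{k,i}|$. Lemma~\ref{lem:bias} applies to this rule as well, since it holds for any ranking.

\begin{corollary}[Ranking by Confidence]
If $v_K<0$, then under ranking by confidence all agents converge to the wrong hypothesis with positive probability.
\end{corollary}
\begin{proof}
Under the Zipf rule started from $y=0$, the smallest entry tends to $+\infty$ a.s. So for some $R$ it stays above $-R$ forever with positive probability. Choose $b<0$ with $\bbP(\bx\leq b)>0$, and $n$ with $n|b|\geq R+\max_k|\lambda_{k,0}|$. With positive probability all log-likelihood ratios up to time $n$ are at most $b$, and then $\min_k\by_{k,n}\geq R$ under any rule.

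From time $n$ on, drive both rules with the same coins, ranks and data. By monotonicity of the maps $\bm F_i$, with positive conditional probability all entries of the Zipf process stay positive and tend to $+\infty$. On this event the two rankings, and hence the two processes, coincide.
\end{proof}

\section{A Numerical Example}

The following values are evaluations of our bounds, not simulations. Let each agent test between unit-variance Gaussians with means $0$ and $3$, as several agents do in the experiment of \cite{inan}. Then $d=4.5$ and $\varphi(s)=-ds(1-s)$. For $\bar\alpha\rho\leq d$, the right side of \eqref{eq:rate} equals $d-2\sqrt{d\bar\alpha\rho}$. Take $\alpha=1/2$ and $\delta=0.01$.

With one neighbor and $\gamma=0.4$, Lemma~\ref{lem:bias} gives $\rho=0.05$ at order $\beta^\star=2$, so $v_K>3.8$ for every $K$. Raising the exponent to $\gamma=0.6$ makes $v_K\to-\infty$. A second draw repairs this: $\beta^\star$ falls to $4/3$, Lemma~\ref{lem:bias} gives $\rho=0.15$, and $v_K>3.3$ for every $K$.

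\section{Discussion}

Under independent draws, the learning rate of \cite{inan} depends neither on the confidence weight nor on whether agents hear one neighbor or all of them. Both matter once the draws may depend on the beliefs. The weight $w$ given to a single sampled neighbor fixes the critical R\'enyi order $1/(1-w)$ and the critical Zipf exponent $1-w$. More informative data raises the tolerance in Corollary~\ref{cor:truth} but changes neither threshold.

We have proved that the order is optimal, and we make no such claim for the constant $C$. Our proof of failure also needs very large networks when $\delta$ is small. The smallest network on which a given bias of order $\beta<\beta^\star$ causes failure remains to be determined.

\end{document}
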